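# Determining the Number of Jumps in a Regression Curve When No Jump Can Be Located

Claude

*Autonomous unpublished manuscript*

The number of jumps in a regression curve is usually determined by detecting the jumps and counting them. This paper shows that the number can still be estimated when the jumps are too small to be located, even by a power of the sample size, and it finds the exact limit of the minimax relative error. The limit is the error of a best polynomial approximation, and it falls through infinitely many steps as the jumps grow. The same analysis gives the detection boundary between smooth and discontinuous curves, which has infinitely many phase transitions. Both are attained by order-preserved sample splitting, with only two moments of the noise.

Throughout, $A_n\lesssim B_n$ stands for $A_n=O(B_n)$, and $A_n\asymp B_n$ stands for $A_n\lesssim B_n\lesssim A_n$. The letter $k$ denotes a positive even integer, and $n$ is taken large wherever needed.

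## A Assumptions

The observations are
$$
Y_i=f(i/n)+\varepsilon_i,\quad i=1,\dots,n,\qquad f(t)=f_{\rm C}(t)+\sum_{j=1}^{J^*}\delta_j^*\,\mathbb I(t>t_j^*),
$$
where $0=t_0^*<t_1^*<\dots<t_{J^*}^*<t_{J^*+1}^*=1$. The constants $\sigma>0$, $L>0$, $\beta\ge1$ and $\kappa>1$ below do not depend on $n$.

**Assumption 1** (*Noises*). The $\varepsilon_i$ are independent, with mean zero and variances at most $\sigma^2$.

**Assumption 2** (*Smoothness*). With $q=\lceil\beta\rceil$,
$$
[f_{\rm C}]_\beta:=\sup_{s\ne t}\frac{|f_{\rm C}^{(q-1)}(s)-f_{\rm C}^{(q-1)}(t)|}{|s-t|^{\beta-q+1}}\le L .
$$

**Assumption 3** (*Jump distance*). $\min_{0\le j\le J^*}(t^*_{j+1}-t^*_j)\ge\Delta_n$, where $\Delta_n=n^{-b+o(1)}$ and $0<b<1$.

**Assumption 4** (*Number of jumps*). $J^*\ge J_n$, where $J_n=n^{a+o(1)}$, $a>0$ and $J_n\Delta_n\to0$.

**Assumption 5** (*Jump magnitudes*). $\delta_n\le|\delta_j^*|\le\kappa\delta_n$ for all $j$.

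Let $\mathcal F_n$ be the class of curves satisfying Assumptions 2–5. The procedures may use $\beta$ and $\Delta_n$. All upper bounds are uniform over the noise laws in Assumption 1, and all lower bounds are proved for i.i.d. $N(0,\sigma^2)$ noises.

The usual benchmark for $\delta_n$ is
$$
\omega_\infty=\Big(\frac{\log n}{nh_\infty}\Big)^{1/2},\qquad h_\infty=\min\Big\{\Delta_n,\Big(\frac{\log n}{n}\Big)^{1/(2\beta+1)}\Big\}.
$$
Wang, Zou and Qiu (2021) recover $J^*$ exactly under conditions that imply $\delta_n/\omega_\infty\to\infty$ with $\beta=2$. They ask whether their conditions on distance and magnitude can be weakened. Xia and Qiu (2015) also count individually detected jumps, as do Niu and Zhang (2012) and Verzelen et al. (2023) for piecewise constant signals. The present paper concerns the range $\delta_n\ll\omega_\infty$, with exact recovery replaced by relative accuracy.

Evidence from many jumps has been pooled before. Müller and Stadtmüller (1999) estimate $\sum_j\delta_j^{*2}$ and test whether it is zero. For semimartingales, Aït-Sahalia, Jacod and Li (2012) test for jumps with even power variations, and Ma and Feng (2026) combine such a statistic with a maximum. In the Gaussian sequence model, Cai, Jin and Low (2007) and Carpentier and Verzelen (2019) estimate the number of nonzero means without identifying them, and Kania et al. (2025) study testing when the null hypothesis is a norm ball.

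The duality between moment matching and polynomial approximation is taken from Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011) and Wu and Yang (2019). The new difficulty is that a jump is present at every scale, and the smooth component can imitate it to a different extent at each. Moment tensors must therefore be matched across all combinations of scales, while the jumps are kept apart. Lemmas 3–5 do this.

## B Main results

### B.1 Power sums of the jump magnitudes

Given a number of folds $K$ and a bandwidth $h\le\Delta_n$, let $m$ be the largest multiple of $K$ not exceeding $nh/(4q+4)$. Split the sample by the residue of the index modulo $K$. For $p=1,\dots,K$ and $0\le i\le n-(q+1)m$, put
$$
\widehat\delta_p(i)=\frac Km\sum_{\substack{i<l\le i+m\\ l\equiv p\ (\mathrm{mod}\ K)}}\ \sum_{s=0}^q(-1)^{q-s}\binom qs Y_{l+sm}.
$$
Let $R_p(i,\tau)$, for $i,\tau\in\mathbb Z$, be the same expression with each $Y_l$ replaced by $\mathbb I(l>\tau)$.

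To estimate $S_k=\sum_j|\delta_j^*|^k$, take $K=k$ and
$$
h=h_k:=\min\{\Delta_n,\ n^{-1/(2\beta+1-1/k)}\},
$$
and define
$$
\widehat S_k=\frac{\sum_i\prod_{p=1}^k\widehat\delta_p(i)}{\sum_{i\in\mathbb Z}\prod_{p=1}^kR_p(i,0)},\qquad r_k=(nh_k)^{-k/2}h_k^{-1/2}.
$$
For $k=2$ each summand is an odd–even product of the kind used by Wang, Zou and Qiu (2021). Here the products are added up rather than thresholded.

**Theorem 1.** *Under Assumptions 1–3, for every fixed $k$ and uniformly in $f$,*
$$
\{\mathbb E(\widehat S_k-S_k)^2\}^{1/2}\lesssim r_k+r_k^{1/k}S_k^{1-1/k}.
$$

Thus $\widehat S_k/S_k\to1$ in probability on $\mathcal F_n$ once $\delta_n$ is much larger than
$$
\omega_k=(r_k/J_n)^{1/k}.
$$
We have $\omega_k=n^{-e_k+o(1)}$ and $\omega_\infty=n^{-e_\infty+o(1)}$, where
$$
e_k=\frac ak+\frac12-\frac{1+1/k}{2}\max\Big\{b,\frac1{2\beta+1-1/k}\Big\},\qquad e_\infty=\lim_{k\to\infty}e_k .
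$$
As a function of $1/k$, the exponent $e_k$ is concave. Its slope at zero is $a-a^*$, where
$$
a^*=\begin{cases}(\beta+1)/(2\beta+1)^2,& b\le1/(2\beta+1),\\ b/2,& b>1/(2\beta+1).\end{cases}
$$
If $a>a^*$, then $e_k>e_\infty$ for all large $k$. If $a<a^*$, then $e_k<e_\infty$ for all $k$.

### B.2 The number of jumps

The minimax relative error is
$$
\mathcal R_n=\inf_{\widehat J}\ \sup\ \mathbb E\,\big|\widehat J/J^*-1\big|,
$$
where the supremum is over $f\in\mathcal F_n$ and the noise laws. For a finite set $V$ of even orders, define
$$
\mathcal E(V)=\min_{(c_k)}\ \max_{1\le x\le\kappa}\Big|1-\sum_{k\in V}c_kx^k\Big|,\qquad \mathcal E(\emptyset)=1,
$$
and let $c_k(V)$ be minimizing coefficients.

**Theorem 2.** *Let $\delta_n=n^{-e+o(1)}$ and $V=\{k:e_k>e\}$.*

*(i) If $e<e_\infty$, or if $e=e_\infty$ and $a>a^*$, then $\mathcal R_n\to0$.*

*In the remaining parts, let $e>e_\infty$, so that $V$ is finite, and let $e\ne e_k$ for all $k$.*

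*(ii) The minimax relative error satisfies*
$$
\lim_{n\to\infty}\mathcal R_n=\mathcal E(V).
$$

*(iii) Fix an upper bound $k_0$ for $V$, and put*
$$
\widehat V=\{k\le k_0:\widehat S_k\ge r_k\log n\},\qquad \widehat J=\sum_{k\in\widehat V}c_k(\widehat V)\,\widehat S_k/\delta_n^k .
$$
*Then $|\widehat J/J^*-1|\le\mathcal E(V)+o_p(1)$ uniformly on $\mathcal F_n$.*

*(iv) Consider the subclass of $\mathcal F_n$ in which all $|\delta_j^*|$ equal one unknown value. An estimator with $\widehat J/J^*\to1$ in probability, uniformly on this subclass, exists if and only if $|V|\ge2$. One such estimator is*
$$
\widehat S_k^{\,l/(l-k)}\,\widehat S_l^{\,-k/(l-k)},
$$
*where $k<l$ are the two smallest elements of $\widehat V$.*

The estimator in (iii) does not use $J_n$, $L$ or $\sigma$. The estimator in (iv) does not use $\delta_n$ or $\kappa$ either. When $V=\{2,4,\dots,2d\}$, the extremal property of Chebyshev polynomials, applied in the variable $x^2$, gives
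$$
\mathcal E(V)=\frac{2}{\rho^d+\rho^{-d}},\qquad\rho=\frac{\kappa+1}{\kappa-1}.\tag{1}
$$

The next result shows that, in the range of parts (ii)–(iv), no procedure locates the jumps better than guessing. Here $|\widehat A|$ denotes Lebesgue measure.

**Theorem 3.** *If $\delta_n=o(\omega_\infty/\sqrt{\log n})$, there is a prior on $\mathcal F_n$ under which, uniformly over data-dependent measurable sets $\widehat A\subset[0,1]$,*
$$
\mathbb E\,\frac{\#\{j:t_j^*\in\widehat A\}}{J^*}=\mathbb E|\widehat A|+o(1).
$$

For example, let $a>a^*$ and $\delta_n=\omega_\infty/\log n$. Then $J^*$ can be estimated with vanishing relative error. Yet under this prior, any set of vanishing length contains a vanishing fraction of the jumps.

### B.3 The detection boundary

Let $\nu$ be a finite measure on $[1,\kappa]$ with finite support. Let $\mathcal F_n(\nu)$ consist of the curves that satisfy Assumptions 2, 3 and 5 and
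$$
\big|\#\{j:|\delta_j^*|=x\delta_n\}-J_n\nu\{x\}\big|\le J_n^{3/4}\nu\{x\}\quad\text{for every }x .
$$
Here $J_n$ is the sequence in Assumption 4. The class $\mathcal F_n(0)$ is the class of smooth curves.

For $\nu_0\ne\nu_1$, put
$$
d_k=\int x^k\,\mathrm d(\nu_1-\nu_0),\qquad D=\{k:d_k\ne0\}.
$$
The set $D$ contains all large $k$, because the rightmost atom of $\nu_1-\nu_0$ eventually dominates $d_k$. Hence, if $a>a^*$, the maximum of $e_k$ over $D$ exceeds $e_\infty$ and is attained on a finite set $D^*$.

**Theorem 4.** *Define*
$$
\omega^*=\begin{cases}\min_{k\in D^*}\omega_k,& a>a^*,\\ \omega_\infty,& a<a^*\text{ and }b\ne1/(2\beta+1).\end{cases}
$$
*For testing $\mathcal F_n(\nu_0)$ against $\mathcal F_n(\nu_1)$, the minimax sum of the two error probabilities tends to $0$ if $\delta_n/\omega^*\to\infty$, and to $1$ if $\delta_n/\omega^*\to0$.*

The choice $\nu_0=0$ is the problem of smooth versus discontinuous regression, and then $D$ contains every $k$. Suppose that $a^*<b\le1/(2\beta+1)$. Then $e_k>e_{k+2}$ exactly when $a$ exceeds
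$$
a_k=\frac{\beta+1}{\{2\beta+1-1/k\}\{2\beta+1-1/(k+2)\}} .
$$
These values decrease strictly to $a^*$, so the boundary has infinitely many phase transitions. For $a^*<a<a_2$, it lies below both the quadratic rate $\omega_2$ and the scan rate $\omega_\infty$ by a power of $n$.

## C Proofs

### C.1 Proof of Theorem 1

Let $\tau_j=\lfloor nt_j^*\rfloor$ and $N_j=\{i:\tau_j-(q+1)m<i<\tau_j\}$. By Assumption 3, these sets lie within the range of $i$ and are at least $3(q+1)m$ apart. Define
$$
\varphi(x)=\sum_{s=0}^q(-1)^{q-s}\binom qs\int_0^1\mathbb I(u+s>x)\,\mathrm du .
$$
This function is Lipschitz, vanishes outside $[0,q+1]$, and has $|\varphi(1)|=1$.

**Lemma 1.** *Under Assumptions 1–3, the variables $\widehat\delta_1(i),\dots,\widehat\delta_K(i)$ are independent, with variances at most $v=4^q\sigma^2K/m$, and*
$$
\Big|\mathbb E\widehat\delta_p(i)-\sum_j\delta_j^*R_p(i,\tau_j)\Big|\le Lh^\beta .
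$$
*Moreover, $R_p(i,\tau_j)=0$ for $i\notin N_j$, and $R_p(i,\tau)=\varphi\{(\tau-i)/m\}+O(K/m)$ uniformly.*

*Proof.* Since $K$ divides $m$, the indices in $\widehat\delta_p(i)$ are distinct and congruent to $p$. This gives the independence and the variance bound.

A $q$th difference of $f_{\rm C}$ with step $m/n$ is a $(q-1)$-fold integral of a first difference of $f_{\rm C}^{(q-1)}$. It is therefore at most $L(m/n)^\beta$ in absolute value.

For $i\notin N_j$, the $j$th step is constant on the window, so its differences vanish. The last claim compares a Riemann sum of mesh $K/m$ with its integral. □

**Proof of Theorem 1**

Write $h=h_k$. Then $m\asymp nh\to\infty$ and $v\asymp(nh)^{-1}$. The choice of $h$ gives
$$
h^{k\beta-1}\le r_k,\qquad h^{2\beta}\lesssim v\lesssim r_k^{2/k},\qquad v^k/h\asymp r_k^2,\qquad J^*\le1/h .
$$
The sum $\sum_i\prod_pR_p(i,\tau)$ does not depend on $\tau$, since shifting $i$ and $\tau$ by one permutes the folds. By Lemma 1 it equals $m\{\int\varphi^k+o(1)\}\asymp m$.

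By independence,
$$
\mathbb E\prod_p\widehat\delta_p(i)=\sum_j\mathbb I(i\in N_j)\Big\{|\delta_j^*|^k\prod_pR_p(i,\tau_j)+O(|\delta_j^*|^{k-1}h^\beta)\Big\}+O(h^{k\beta}).
$$
Summing over $i$ and applying Hölder's inequality,
$$
|\mathbb E\widehat S_k-S_k|\lesssim h^{k\beta-1}+(J^*h^{k\beta})^{1/k}S_k^{1-1/k}\le r_k+r_k^{1/k}S_k^{1-1/k}.
$$

Put $\mu_p=\mathbb E\widehat\delta_p(i)$. The variance of the $i$th product is at most
$$
\prod_p(\mu_p^2+v)-\prod_p\mu_p^2\lesssim v^k+v\sum_j\mathbb I(i\in N_j)|\delta_j^*|^{2k-2}.
$$
Products whose indices differ by at least $(q+1)m$ are independent. Therefore
$$
\operatorname{Var}(\widehat S_k)\lesssim v^k/h+v\sum_j|\delta_j^*|^{2k-2}\lesssim r_k^2+r_k^{2/k}S_k^{2-2/k},
$$
where the last step uses $2k-2\ge k$. □

### C.2 Proof of Theorem 2

Four lemmas are needed. The first covers the classical range by the median-of-means device of Nemirovsky and Yudin (1983).

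**Lemma 2.** *Under Assumptions 1–3 and 5, suppose that $\delta_n/\omega_\infty\to\infty$. There is a procedure that, with probability at least $1-n^{-2}$, returns $J^*$ and estimates every $|\delta_j^*|$ with error $o(\delta_n)$, uniformly in $f$.*

*Proof.* Take $h=h_\infty$, and let $K$ be the least odd integer above $3\log_2n$. Let $\widetilde\delta(i)$ be the median of $\widehat\delta_1(i),\dots,\widehat\delta_K(i)$.

Each $\widehat\delta_p(i)$ differs from its mean by more than $4\sqrt v$ with probability at most $1/16$. At least half of them do so with probability at most $2^K16^{-K/2}\le n^{-3}$. Also $\sqrt v+h^\beta\lesssim\omega_\infty$ and $K/m\to0$. By Lemma 1, with probability at least $1-n^{-2}$,
$$
\max_i\Big|\widetilde\delta(i)-\sum_j\delta_j^*\varphi\{(\tau_j-i)/m\}\Big|=o(\delta_n).
$$

On this event, $\{i:|\widetilde\delta(i)|>\delta_n/2\}$ lies in $\bigcup_jN_j$ and contains every $\tau_j-m$. Cutting it at gaps longer than $2(q+1)m$ gives exactly $J^*$ clusters. The maximum of $|\widetilde\delta|/\|\varphi\|_\infty$ over the $j$th cluster is $|\delta_j^*|+o(\delta_n)$. □

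The goal of the other three lemmas is to build indistinguishable priors on $\mathcal F_n(\nu_0)$ and $\mathcal F_n(\nu_1)$ under either of the following conditions.

**(a)** $\delta_n\le n^{-\epsilon}\omega_\infty$ for some $\epsilon>0$, and $\delta_n=o(\omega_k)$ for each $k\in D$.

**(b)** $a<a^*$, $b\ne1/(2\beta+1)$ and $\delta_n=o(\omega_\infty)$.

By rescaling, take $\sigma=1$. Under (a), reduce $\epsilon$ so that $e_\infty+\epsilon<1/2$, and set $\theta=n^{-\epsilon}$. Under (b), set $\theta=\max(\delta_n/\omega_\infty,1/\log n)$. In both cases $\theta\to0$, and $\bar\delta:=\theta\omega_\infty\ge\max(\delta_n,n^{-1/2})$.

*A jump as a sum over scales.* Consider a block $[0,2w]$ with $nw=2^{\bar\ell}$, where the integer $\bar\ell$ is chosen below. Fix a nondecreasing $C^\infty$ function $\Gamma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For an interval $I=[x,x+|I|]$, let $\Gamma_I(t)=\Gamma\{(t-x)/|I|\}$.

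For $0\le\ell\le\bar\ell$, let $\mathcal D_\ell$ be the dyadic subintervals of $I_0=[0,w]$ of length $2^{-\ell}w$. Write $I(\ell)$ for the member of $\mathcal D_\ell$ that contains a dyadic interval $I$ of level at least $\ell$. We use one of two shapes, with $s=1$ or $s=2$ jumps:
$$
\Phi_I=\Gamma_I-\Gamma_{I_0+w}\quad(s=1),\qquad\qquad \Phi_I=\Gamma_I-\Gamma_{I+w}\quad(s=2).
$$
Put $\psi_{I_0}=\Phi_{I_0}$, and $\psi_I=\Phi_I-\Phi_{I'}$ when $I$ has parent $I'$.

For $I\in\mathcal D_{\bar\ell}$ with midpoint $t_I$, define
$$
u_I(t)=\mathbb I(t>t_I)-\Gamma_{I_0+w}(t)\quad(s=1),\qquad\qquad u_I(t)=\mathbb I(t_I<t\le t_I+w)\quad(s=2).
$$
The function $u_I$ vanishes outside the block and has $s$ jumps of magnitude one. No design point is interior to $I$ or to $I+w$. Hence, at all design points,
$$
u_I=\Phi_I=\sum_{\ell=0}^{\bar\ell}\psi_{I(\ell)}.\tag{2}
$$

Let $\mathcal B$ be the set of $C^\infty$ functions $g$ supported in the block with $[g]_\beta\le L/2$ and $\|g\|_\infty\le w^\beta$. This set is convex and symmetric.

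We have $|\psi_I|\le1$, and for $I\ne I_0$ the function $\psi_I$ is supported in $I'\cup(I'+w)$. So at most two functions of a given level are nonzero at any point. At level $\ell$, their $j$th derivatives are $O\{(2^{-\ell}w)^{-j}\}$ for $j\le q$. Consequently there is $c_0>0$, depending only on $\beta$, $L$ and $\Gamma$, such that
$$
c_0(2^{-\ell}w)^\beta\sum_{I\in\mathcal D_\ell}\pm\psi_I\in\mathcal B\ \text{ for all signs},\qquad [c_0w^\beta\Gamma_{I_0+w}]_\beta\le L/2.\tag{3}
$$

*Choice of the block.* Put $w_0=(\kappa\bar\delta/c_0)^{1/\beta}$. Let $w$ be the least number of the form $2^{\bar\ell}/n$ with $w\ge\min(w_0,\Delta_n)$. Then $w\le2\min(w_0,\Delta_n)$. Use $s=1$ if $w\ge w_0$. Otherwise use $s=2$, in which case $w\ge\Delta_n$.

In both cases, for $|x|\le\kappa$, the continuous part of $x\delta_nu_I$ has seminorm at most $L/2$, and its jumps are at least $\Delta_n$ apart.

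In norms and tensor products, a function on the block is identified with its vector of values at the design points, and $\|\cdot\|$ is the Euclidean norm. The functions $x\delta_nu_I$ and the members of $\mathcal B$ have squared norm at most
$$
\lambda:=3nw\max(\kappa\bar\delta,w^\beta)^2\lesssim\min\big(n\bar\delta^{\,2+1/\beta},\,n\Delta_n\bar\delta^{\,2}\big)\le\theta^2\log n.\tag{4}
$$

*Moment tensors.* For a signed measure $\xi$ on such functions, put $\mathsf m_j(\xi)=\int g^{\otimes j}\,\mathrm d\xi(g)$, so that $\mathsf m_0$ is the total mass. Call $\xi$ symmetric if it is invariant under $g\mapsto-g$. Moments will be matched up to the order
$$
\bar k=\lceil3\log n/\log(1/\theta)\rceil .
$$
This order is bounded under (a), and it is $o(\log n)$ under (b). Below, $C$ denotes constants that do not depend on $n$, $k$ or $\bar k$.

For $\boldsymbol\ell\in\{0,\dots,\bar\ell\}^k$, put $\ell^*=\max_i\ell_i$, $|\boldsymbol\ell|=\sum_i\ell_i$ and $H_{\boldsymbol\ell}=2^{-|\boldsymbol\ell|/k}w$. If $I$ is uniform on $\mathcal D_{\bar\ell}$, then (2) gives
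$$
\mathbb E\,u_I^{\otimes k}=\sum_{\boldsymbol\ell}T_{\boldsymbol\ell},\qquad T_{\boldsymbol\ell}=2^{-\ell^*}\operatorname{Sym}\sum_{I\in\mathcal D_{\ell^*}}\psi_{I(\ell_1)}\otimes\dots\otimes\psi_{I(\ell_k)},\tag{5}
$$
where $\operatorname{Sym}$ averages over permutations of the factors.

The next lemma bounds each $T_{\boldsymbol\ell}$ in two ways. The first measures its size relative to the noise. The second measures the cost of reproducing it with smooth functions.

**Lemma 3.** *For $k\le\bar k$ and every $\boldsymbol\ell$, the following hold.*

*(i) $\|T_{\boldsymbol\ell}\|\le C^k2^{-\ell^*/2}(nH_{\boldsymbol\ell})^{k/2}$.*

*(ii) There is a finitely supported symmetric signed measure $\xi_{\boldsymbol\ell}$ on $\mathcal B$ with $\mathsf m_k(\xi_{\boldsymbol\ell})=T_{\boldsymbol\ell}$ and $\mathsf m_j(\xi_{\boldsymbol\ell})=0$ for all other $0\le j\le\bar k$. Its total variation is at most $C^{\bar k}2^{-\ell^*}H_{\boldsymbol\ell}^{-k\beta}$.*

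*Proof.* (i) At level $\ell$ we have $\|\psi_I\|^2\le4nw2^{-\ell}$. In the sum defining $T_{\boldsymbol\ell}$, terms whose intervals have different parents are orthogonal, because their finest factors are. Since $\operatorname{Sym}$ is a contraction, $\|T_{\boldsymbol\ell}\|^2\le2\cdot2^{-\ell^*}(4nH_{\boldsymbol\ell})^k$.

(ii) By symmetry, suppose that $\ell_k=\ell^*$. Take independent uniform signs $\zeta^i_I$ for $i<k$ and $I\in\mathcal D_{\ell_i}$, and put
$$
G_i=\sum_{I\in\mathcal D_{\ell_i}}\zeta_I^i\psi_I\quad(i<k),\qquad G_k=\sum_{I\in\mathcal D_{\ell^*}}\Big(\prod_{i<k}\zeta^i_{I(\ell_i)}\Big)\psi_I .
$$
In $\mathbb E(G_1\otimes\dots\otimes G_k)$, a term with last factor $\psi_I$ survives exactly when its $i$th factor is $\psi_{I(\ell_i)}$ for every $i$. Thus $T_{\boldsymbol\ell}=2^{-\ell^*}\operatorname{Sym}\mathbb E(G_1\otimes\dots\otimes G_k)$.

Take further independent uniform signs $\eta_1,\dots,\eta_k$. By (3) and convexity,
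$$
g=\frac1k\sum_{i=1}^k\eta_i\,c_0(2^{-\ell_i}w)^\beta G_i\in\mathcal B .
$$
The polarization identity gives
$$
T_{\boldsymbol\ell}=W\,\mathbb E(\eta_1\cdots\eta_k\,g^{\otimes k}),\qquad W=2^{-\ell^*}c_0^{-k}H_{\boldsymbol\ell}^{-k\beta}\,k^k/k!.
$$

It remains to remove the other moments. Let $z_i=-1+2i/\bar k$ for $0\le i\le\bar k$. Let $\gamma_i$ be the coefficient of $z^k$ in the Lagrange basis polynomial of the node $z_i$. Then $\sum_i\gamma_iz_i^j=\mathbb I(j=k)$ for $0\le j\le\bar k$, and
$$
\sum_i|\gamma_i|\le\sum_i\frac{2^{\bar k}}{(2/\bar k)^{\bar k}\,i!\,(\bar k-i)!}=\frac{(2\bar k)^{\bar k}}{\bar k!}\le6^{\bar k}.
$$
Since $k$ is even, $\gamma_i=\gamma_{\bar k-i}$. The measure
$$
\xi_{\boldsymbol\ell}(\cdot)=W\sum_i\gamma_i\,\mathbb E\{\eta_1\cdots\eta_k\,\mathbb I(z_ig\in\cdot)\}
$$
has all the stated properties. □

*Segments.* Divide $[0,1]$ into $M$ equal segments, where
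$$
M=\big\lceil4J_n\max_z\nu_z([1,\kappa])\big\rceil .
$$
In the middle half of each segment, place $B=\lfloor1/(5Mw)\rfloor$ consecutive blocks with endpoints at design points. Since $J_n\Delta_n\to0$, we have $B\to\infty$ and $MB\asymp1/w$.

For $z=0,1$, define a measure $U_z$ on functions on a block. First take the image, under $(x,\pm,I)\mapsto\pm x\delta_nu_I$, of the product of $J_n\nu_z/(sM)$, a uniform sign and a uniform $I\in\mathcal D_{\bar\ell}$. Then add mass at the zero function to make the total $1/4$. The odd moments of $U_z$ vanish, and (5) gives
$$
\mathsf m_k\{(U_1-U_0)/B\}=\frac{J_nd_k\delta_n^k}{sMB}\sum_{\boldsymbol\ell}T_{\boldsymbol\ell}.\tag{6}
$$

**Lemma 4.** *Under (a) or (b), there are symmetric probability measures $A_0,A_1$ on $\mathcal B$ such that*
$$
\mu=(U_1-U_0)/B-(A_1-A_0)/4
$$
*satisfies*
$$
w^{-1}\exp(\lambda/2)\sum_{j\ge0}\|\mathsf m_j(\mu)\|^2/j!\to0.\tag{7}
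$$

*Proof.* For $k\in D$ with $k\le\bar k$, and for $\boldsymbol\ell\in\{0,\dots,\bar\ell\}^k$, put
$$
x_{\boldsymbol\ell}=C^{\bar k}J_n\delta_n^k\,(2^{-\ell^*}w)\,H_{\boldsymbol\ell}^{-k\beta},\qquad
y_{\boldsymbol\ell}=C^{\bar k}J_n\delta_n^k\,(2^{-\ell^*}w)^{1/2}\,\frac{(nH_{\boldsymbol\ell})^{k/2}}{\sqrt{k!}} .
$$
Since $|d_k|\le C^k$, Lemma 3 gives two facts for a suitable $C$. The term of (6) indexed by $\boldsymbol\ell$ has norm at most $(k!\,w)^{1/2}y_{\boldsymbol\ell}$. It is also the $k$th moment of a multiple of $\xi_{\boldsymbol\ell}$ whose total variation is at most $x_{\boldsymbol\ell}$.

Let $X=\sum_{k}\sum_{\boldsymbol\ell}\min(x_{\boldsymbol\ell},y_{\boldsymbol\ell})$, summed over these $k$. We first show that
$$
\exp(\lambda/2)X^2\to0.\tag{8}
$$

*Under (a).* Here $\bar k$ is fixed and $\lambda\to0$. Writing $H=H_{\boldsymbol\ell}$, we have $2^{-\ell^*}w=2^{-(\ell^*-|\boldsymbol\ell|/k)}H$, so
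$$
\min(x_{\boldsymbol\ell},y_{\boldsymbol\ell})\lesssim J_n\delta_n^k\,\min\{H^{1-k\beta},\,H^{1/2}(nH)^{k/2}\}\prod_{i=1}^k2^{-(\ell^*-\ell_i)/(2k)} .
$$
Given $|\boldsymbol\ell|$, the differences $\ell^*-\ell_i$ determine $\boldsymbol\ell$. The sum of the last product over all $\boldsymbol\ell$ with a given $|\boldsymbol\ell|$ is therefore bounded.

As $|\boldsymbol\ell|$ varies, $H$ runs through a geometric sequence bounded by $2\Delta_n$. The terms with $H\le2h_k$ contribute $O(J_n\delta_n^k/r_k)$, by the second entry of the minimum. Terms with $H>2h_k$ occur only if $h_k<\Delta_n$, and then $h_k^{1-k\beta}=1/r_k$. Since $k\beta>1$, they also contribute $O(J_n\delta_n^k/r_k)$, by the first entry. Hence
$$
X\lesssim\sum_{k\in D,\,k\le\bar k}(\delta_n/\omega_k)^k\to0 .
$$

*Under (b).* Here $C^{\bar k}$ and $\exp(\lambda)$ are $n^{o(1)}$. Using $\lambda^k/k!\le\exp(\lambda)$, we get
$$
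y_{\boldsymbol\ell}\le n^{o(1)}J_nw^{1/2}2^{-|\boldsymbol\ell|/2}
$$
uniformly in $k$ and $\boldsymbol\ell$. For each fixed $c>0$, we also have $\sum_{k\le\bar k}\sum_{\boldsymbol\ell}2^{-c|\boldsymbol\ell|}\le\bar k(1-2^{-c})^{-\bar k}=n^{o(1)}$.

If $b>1/(2\beta+1)$, then $w\le2\Delta_n$ gives $X\le n^{a-b/2+o(1)}$. This proves (8), as $a<b/2$.

If $b<1/(2\beta+1)$, then $w\asymp w_0=n^{-1/(2\beta+1)+o(1)}$ and $\delta_n\lesssim w^\beta$. Hence $x_{\boldsymbol\ell}\le n^{o(1)}J_nw\,2^{\beta|\boldsymbol\ell|}$. For $2\beta/(2\beta+1)<\gamma<1$,
$$
\min(x_{\boldsymbol\ell},y_{\boldsymbol\ell})\le x_{\boldsymbol\ell}^{1-\gamma}y_{\boldsymbol\ell}^{\gamma}\le n^{o(1)}J_nw^{1-\gamma/2}2^{-c|\boldsymbol\ell|},\qquad c=\gamma/2-\beta(1-\gamma)>0 .
$$
So $X\le n^{a-(1-\gamma/2)/(2\beta+1)+o(1)}$. As $\gamma\downarrow2\beta/(2\beta+1)$, the exponent tends to $a-a^*<0$. A suitable fixed $\gamma$ thus proves (8).

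*Construction of $A_0$ and $A_1$.* Let $\xi$ be the sum of the above multiples of $\xi_{\boldsymbol\ell}$ over all $(k,\boldsymbol\ell)$ with $x_{\boldsymbol\ell}\le y_{\boldsymbol\ell}$. It is symmetric, has mass zero, and has total variation at most $X\le1/4$. Let $\xi^+$ and $\xi^-$ be its positive and negative parts. Obtain $A_1$ from $4\xi^+$ and $A_0$ from $4\xi^-$ by adding the missing mass at the zero function. Then $(A_1-A_0)/4=\xi$.

Up to order $\bar k$, the moments of $\mu$ consist of the terms of (6) with $y_{\boldsymbol\ell}<x_{\boldsymbol\ell}$. Hence
$$
\sum_{j\le\bar k}\|\mathsf m_j(\mu)\|^2/j!\le wX^2 .
$$
The total variation of $\mu$ is at most one, so $\|\mathsf m_j(\mu)\|^2\le\lambda^j$ for every $j$. By (4),
$$
\sum_{j>\bar k}\lambda^j/j!\le\theta^{\bar k}\exp(\lambda/\theta)\le n^{-3+o(1)} .
$$
Since $w^{-1}\le n$, these two bounds and (8) give (7). □

**Lemma 5.** *Under (a) or (b), there are priors on $\mathcal F_n(\nu_0)$ and $\mathcal F_n(\nu_1)$ for which the two marginal laws of $(Y_1,\dots,Y_n)$ are at total variation distance $o(1)$.*

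*Proof.* Put $A_\alpha=(1-\alpha)A_0+\alpha A_1$. For a measure $\xi$, let $\xi^{[i,\alpha]}$ be the product measure over the $B$ blocks of a segment with factor $\xi$ in block $i$ and $A_\alpha$ in the others. Define the probability measures
$$
\pi_z=\int_0^1\frac1B\sum_{i=1}^BU_z^{[i,\alpha]}\,\mathrm d\alpha+\frac14A_{1-z}^{\otimes B}+\frac12\int_0^1A_\alpha^{\otimes B}\,\mathrm d\alpha,\qquad z=0,1 .
$$
Draw the $M$ segments independently from $\pi_z$, and set $f=0$ outside the blocks.

*The priors concentrate on the right classes.* At most one block per segment contains jumps, and the blocks lie in the middle halves. So Assumption 3 holds.

The continuous part of $f$ is a sum of smooth functions, each of seminorm at most $L/2$, whose derivatives are supported in different blocks. If $\beta=1$, its derivative is bounded by $L/2$. If $\beta>1$, at most two summands contribute to any increment of its $(q-1)$th derivative. So Assumption 2 holds.

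The number of jumps of magnitude $x\delta_n$ is $s$ times a binomial variable. It has mean $J_n\nu_z\{x\}$ and variance $O(J_n)$, and it is zero if $x$ is not an atom of $\nu_z$. By Chebyshev's inequality, $f\in\mathcal F_n(\nu_z)$ with probability tending to one. Conditioning on this event changes the marginal law by $o(1)$, so it suffices to compare the unconditioned priors.

*The marginal laws are close.* Differentiating $A_\alpha^{\otimes B}$ in $\alpha$ gives
$$
A_1^{\otimes B}-A_0^{\otimes B}=\int_0^1\sum_i(A_1-A_0)^{[i,\alpha]}\,\mathrm d\alpha .
$$
It follows that
$$
\pi_1-\pi_0=\int_0^1\sum_i\mu^{[i,\alpha]}\,\mathrm d\alpha.\tag{9}
$$

For the data $y$ of one block, let $\mathcal L_\xi(y)=\int\exp(\langle g,y\rangle-\|g\|^2/2)\,\mathrm d\xi(g)$. Write $\mathbb E_\circ$ for expectation under pure noise. Since $\mu$ has mass zero, $\mathbb E_\circ\mathcal L_\mu=0$. Also
$$
\mathbb E_\circ\mathcal L_\mu^2=\iint\exp\langle g,g'\rangle\,\mathrm d\mu(g)\,\mathrm d\mu(g')=\sum_j\|\mathsf m_j(\mu)\|^2/j!.
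$$
The symmetry of $A_\alpha$ and the inequality $\cosh\ge1$ give $\mathcal L_{A_\alpha}\ge\exp(-\lambda/2)$.

Let $y_1,\dots,y_B$ be the block data of a segment, and let $p_z$ be their density under $\pi_z$ relative to pure noise. Put
$$
Q_\alpha=\prod_i\mathcal L_{A_\alpha}(y_i),\qquad Z_\alpha=\sum_i\mathcal L_\mu(y_i)/\mathcal L_{A_\alpha}(y_i).
$$
By (9), $p_1-p_0=\int Q_\alpha Z_\alpha\,\mathrm d\alpha$. By the definition of $\pi_0$, $p_0\ge\frac12\int Q_\alpha\,\mathrm d\alpha$. Under the density $Q_\alpha$, the summands of $Z_\alpha$ are independent and centered. The Cauchy–Schwarz inequality therefore yields
$$
\chi^2:=\mathbb E_\circ\frac{(p_1-p_0)^2}{p_0}\le2\int_0^1\mathbb E_\circ(Q_\alpha Z_\alpha^2)\,\mathrm d\alpha\le2B\exp(\lambda/2)\,\mathbb E_\circ\mathcal L_\mu^2 .
$$
Since $MB\le1/w$, Lemma 4 gives $M\chi^2\to0$. The chi-square divergence for the whole sample is $(1+\chi^2)^M-1$, which tends to zero. □

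**Proof of Theorem 2–(i) and (ii)**

*Upper bounds.* Let $V'\subset V$ be finite. For $k\in V'$, Theorem 1 gives
$$
\mathbb E|\widehat S_k-S_k|=o(S_k)=o(J^*\delta_n^k)
$$
uniformly on $\mathcal F_n$. Applying the approximating polynomial to each $|\delta_j^*|/\delta_n$ gives
$$
\Big|\sum_{k\in V'}c_k(V')S_k/\delta_n^k-J^*\Big|\le\mathcal E(V')J^*.\tag{10}
$$
Hence $\limsup\mathcal R_n\le\mathcal E(V')$. Taking $V'=V$ proves the upper bound in (ii).

If $e=e_\infty$ and $a>a^*$, then $V$ contains all $k\ge k_1$ for some even $k_1$. Approximating $x^{-k_1}$ on $[1,\kappa]$ by polynomials in $x^2$ makes $\mathcal E(V')$ arbitrarily small. If $e<e_\infty$, use the count in Lemma 2, which never exceeds $n$. This proves (i).

*Lower bound.* Suppose first that $V\ne\emptyset$, so that $0<\mathcal E(V)<1$. Let $P$ be a best approximation. We use the standard characterization of best uniform approximation (Cheney, 1966, Chapter 3). It provides a finitely supported signed measure of total variation one that annihilates $x^k$ for all $k\in V$. This measure is carried by points where $|1-P|=\mathcal E(V)$, and it has the sign of $1-P$ there.

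Its total mass equals the integral of $1-P$, which is $\mathcal E(V)$. Let $\nu_1$ and $\nu_0$ be its positive and negative parts, rescaled by a common factor so that $\nu_0$ has mass 2. With $n_z=J_n\nu_z([1,\kappa])$, we have
$$
\frac{n_1-n_0}{n_1+n_0}=\mathcal E(V),\qquad D\cap V=\emptyset,\qquad\mathcal F_n(\nu_z)\subset\mathcal F_n .
$$

Every $k\in D$ has $e_k<e$, so condition (a) holds. Under the priors of Lemma 5, $J^*=n_z+o(J_n)$. Write $\mathbb E_z$ for the corresponding expectations. Any estimator with maximal relative error $R$ satisfies
$$
\{1+o(1)\}(n_0+n_1)R\ \ge\ \mathbb E_0|\widehat J-n_0|+\mathbb E_1|\widehat J-n_1|-o(J_n)\ \ge\ n_1-n_0-o(J_n).
$$
Thus $\liminf\mathcal R_n\ge\mathcal E(V)$.

If $V=\emptyset$, condition (a) holds for every pair $\nu_0\neq\nu_1$. Take masses $2$ and $N>2$ at the point $1$. The same argument gives $\liminf\mathcal R_n\ge(N-2)/(N+2)$, and $N$ is arbitrary. □

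**Proof of Theorem 2–(iii) and (iv)**

By Theorem 1 and Markov's inequality, with probability tending to one uniformly on $\mathcal F_n$,
$$
|\widehat S_k-S_k|\le(r_k+r_k^{1/k}S_k^{1-1/k})\log\log n\quad\text{for all }k\le k_0 .
$$
On this event $V\subset\widehat V$. Also, every $k\in\widehat V$ has $S_k\ge(r_k\log n)/2$, and hence $\widehat S_k/S_k=1+o(1)$.

Inequality (10) holds for any finite set of orders, and $\mathcal E(\widehat V)\le\mathcal E(V)$. This proves (iii).

For equal magnitudes, $S_k^{l/(l-k)}S_l^{-k/(l-k)}=J^*$. This proves sufficiency in (iv).

If $|V|\le1$, choose $k$ with $V\subset\{k\}$. Let $\nu_0$ have mass $2$ at $\kappa$, and let $\nu_1$ have mass $2\kappa^k$ at $1$. Then $d_k=0$, so (a) holds. The priors of Lemma 5 lie in the subclass, and their numbers of jumps have limiting ratio $\kappa^k>1$. No estimator can be ratio-consistent under both. □

### C.3 Proof of Theorem 3

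Use the block of Section C.2 with $\theta=\max(\delta_n/\omega_\infty,1/\log n)$. Then $\lambda\to0$ by (4). Fix $I\in\mathcal D_{\bar\ell}$, and divide $[0,1]$ into $M=\lceil J_n\rceil$ equal segments.

In each segment independently, place a translate of $\delta_nu_I$. Choose it uniformly among the translates whose block is at least $\Delta_n$ from both ends of the segment. The resulting curve belongs to $\mathcal F_n$ and has $J^*=sM$.

Let $t$ be one of the $s$ jump locations in a segment $F$. Since $J_n\Delta_n\to0$, the law of $t$ is within $o(1)$ of the uniform law on $F$ in total variation. Deleting the translate in $F$ changes the joint law of $(Y,t)$ by at most $\sqrt\lambda$, and it makes the data independent of $t$.

Hence the law of $(Y,t)$ is within $o(1)$ of that of $(Y,t')$, where $t'$ is uniform on $F$ and independent of $Y$. It follows that
$$
\Pr(t\in\widehat A)=M\,\mathbb E|\widehat A\cap F|+o(1)
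$$
uniformly in $F$ and $\widehat A$. Averaging over the $sM$ jumps completes the proof. □

### C.4 Proof of Theorem 4

Suppose that $\delta_n/\omega^*\to0$. If $a>a^*$, then (a) holds, because $\max_{k\in D}e_k>e_\infty$. In the other case (b) holds. Lemma 5 shows that the minimax sum of errors tends to one.

Suppose that $\delta_n/\omega^*\to\infty$. If $a>a^*$, take $k\in D^*$ with $\omega_k=\omega^*$. By Theorem 1,
$$
\widehat S_k/(J_n\delta_n^k)=\int x^k\,\mathrm d\nu_z+o_p(1)
$$
uniformly on $\mathcal F_n(\nu_z)$. The two values differ, so comparison with their midpoint is a consistent test.

If $a<a^*$, Lemma 2 recovers the number of jumps at each of the finitely many possible magnitudes. These counts separate the two classes. □

**Remark** (*Piecewise constant signals*). Theorems 1–4 also hold when $f_{\rm C}$ is known to be constant, with
$$
q=1,\qquad h_k=h_\infty=\Delta_n,\qquad a^*=b/2,\qquad e_k=\frac{1-b}2+\frac{2a-b}{2k}.
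$$
No value of $b$ is excluded. In the upper bounds, the terms involving $h^\beta$ disappear. In the lower bounds, take $\Delta_n\le w<2\Delta_n$, $s=2$, $\lambda=3nw\kappa^2\bar\delta^{\,2}$ and $\xi=0$. Then $X$ is the sum of the $y_{\boldsymbol\ell}$, and the bounds already given for these terms prove (8).

In particular, let $a=b$ and $n\Delta_n\delta_n^2=J_n^{-\gamma}$, where $\gamma>0$ and $1/(2\gamma)$ is not an integer. Then $\lim\mathcal R_n$ is given by (1) with $d=\lfloor1/(2\gamma)\rfloor$.

## D Numerical values

The tables evaluate the theorems for $\beta=2$. Their entries are limits, not simulation results.

Table 1 illustrates Theorem 2. No jump can be located in any row with $e>2/5$, in the sense of Theorem 3.

**Table 1:** Limiting minimax relative error for $\delta_n=n^{-e}$, $\kappa=2$ and $a=b=1/5$.

| Range of $e$ | $V$ | $\lim\mathcal R_n$ |
|---|---|---|
| $e>13/30$ | $\emptyset$ | $1$ |
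| $159/380<e<13/30$ | $\{2\}$ | $3/5$ |
| $359/870<e<159/380$ | $\{2,4\}$ | $9/41$ |
| $213/520<e<359/870$ | $\{2,4,6\}$ | $27/365$ |
| $\vdots$ | $\vdots$ | $\vdots$ |
| $e\le2/5$ | all even orders | $0$ |

Table 2 illustrates Theorem 4 with $\nu_0=0$. The transitions accumulate at $a^*=3/25$.

**Table 2:** Detection boundary between smooth and discontinuous curves for $8/57<b<1/5$.

| Range of $a$ | Optimal statistic | $\omega^*$ |
|---|---|---|
| $8/57<a\le b$ | $\widehat S_2$ | $J_n^{-1/2}n^{-1/3}$ |
| $72/551<a<8/57$ | $\widehat S_4$ | $J_n^{-1/4}n^{-7/19}$ |
| $48/377<a<72/551$ | $\widehat S_6$ | $J_n^{-1/6}n^{-11/29}$ |
| $\vdots$ | $\vdots$ | $\vdots$ |
| $0<a<3/25$ | scan of Lemma 2 | $(\log n/n)^{2/5}$ |

The critical exponents excluded in Theorems 2 and 4 are not settled here, nor is adaptation to unknown $\beta$.
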